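\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rd}{R_{\mathrm{disc}}}
\newcommand{\Rc}{R_{\mathrm{cont}}}
\newcommand{\xs}{x^\star}
\newcommand{\ep}{\varepsilon_0}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}

\title{Every Last Coin: Sharp Surplus Rates Against FTRL\\ in Random Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much \emph{surplus}, meaning payoff above the minimax value, a clairvoyant optimizer can take from a Follow-the-Regularized-Leader (FTRL) learner with step size $\eta$ in a random $n\times m$ zero-sum game. Su and Vlatakis-Gkaragkounis proved that alternating play gains $\eta T/(2M(nm)^6)$ in $T$ rounds, where $M$ bounds the curvature of the regularizer. First, under their hypotheses on the learner, we replace $(nm)^{-6}$ by $\Omega(\min\{T,n,m\})$ whenever each dimension is at most exponential in the other. Second, we find the order of the optimal small-step rate of each regularizer, which shows that this dependence on the dimension is best possible. Third, we obtain sharp constants: a large random game is asymptotically as exploitable as any game of value zero with payoffs in $[-1,1]$. Against Hedge, the optimal reward exceeds the continuous-time optimum by $(1\pm o(1))\,T\tanh(\eta/2)$, uniformly in $\eta$, for all but short horizons. Against any non-steep regularizer with a fixed step size, the long-run surplus per round tends to $1$.
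\end{abstract}

\section{Introduction}

A regret bound limits what a learner can lose in a repeated zero-sum game. For FTRL with step size $\eta$, her opponent earns at most the value of the game in each round, plus $O(1/\eta+\eta T)$ in total. The loss sequences that make such bounds tight are built by hand \cite{GPS17}. An opponent in a given game has less freedom: he must use the rows of its payoff matrix, and his average play must stay close to max-min.

\paragraph{The alternating trap.}
Assos, Dagan and Daskalakis \cite{ADD24} showed that, under a structural condition, he can still gain $\Omega(\eta T)$ against Hedge by alternating between two strategies. Su and Vlatakis-Gkaragkounis extended this to separable regularizers and made it quantitative for random games. Their result \cite[Theorem 4.3]{SV26} is as follows. Let $A\in\R^{n\times m}$ have independent $\mathrm{Unif}[-1,1]$ entries. Let $h(y)=\sum_j\theta(y_j)$ be $\alpha$-strongly convex for a norm $\|\cdot\|$, let $\delta\in(0,1/m)$, and put $M=\sup_{[\delta,1-\delta]}\theta''$. Suppose that
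\begin{equation}\label{eq:step}
\eta\le \frac{\alpha}{c_{\|\cdot\|}U}\Big(\frac1m-\delta\Big),\qquad
c_{\|\cdot\|}=\sup_{u\ne0}\frac{\|u\|_\infty}{\|u\|},\qquad U=\sup_{u\in[-1,1]^m}\|u\|_* .
\end{equation}
Then, with probability at least $1-\frac{n!\,m!}{(n+m-1)!}-\frac1{nm}$, an alternating strategy achieves
\begin{equation}\label{eq:old}
\text{surplus}\ \ge\ \frac{\eta T}{2M(nm)^6}.\tag{$\star$}
\end{equation}

\paragraph{The missing surplus.}
For Hedge in an $n\times n$ game, \eqref{eq:old} is at most $\eta T/(2n^{13})$, while the corresponding term of the regret bound is $\eta T/2$. This leaves a basic question open.
\begin{center}
\emph{Does a large typical game protect the learner,\\ or can the optimizer collect the whole $\eta T$ term of her regret?}
\end{center}

\subsection{Our Contributions}

Write $k=\min\{n,m\}$ and $N=\max\{n,m\}$.

\medskip\noindent\textbf{1. The Shuffle Trap.}
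We cut the max-min strategy into as many as $k$ pieces and play them in random order. For $N\le e^k$ this gains $\Omega(\eta T\min\{T,k\}/M)$, which improves \eqref{eq:old} by a factor of order $(nm)^6k$ once $T\ge k$. The result covers all $n,m\ge2$ and all step sizes. Under \eqref{eq:step} it is never weaker than \eqref{eq:old} by more than an absolute constant, and its failure probability is smaller. (Theorem~\ref{thm:shuffle})

\medskip\noindent\textbf{2. The Price of Curvature.}
For small $\eta$, the optimal long-run surplus per round has order $\eta\Lambda(k)$, where $\Lambda(k)$ is the largest trace of the Jacobian of the learner's choice map on $k$ actions. This is $\Theta(\eta k)$ for the Euclidean regularizer and $\Theta(\eta)$ for the entropic and Tsallis regularizers. (Theorem~\ref{thm:trace})

\medskip\noindent\textbf{3. The Relay Trap.}
When $\log N=o(\sqrt k)$, the optimizer can spend almost every round running a worst-case loss sequence on a few columns, while his average play stays exactly max-min. This determines the leading constant. For Hedge, the coefficient $\eta/(2n^{13})$ becomes $(1-o(1))\tanh(\eta/2)$, with a matching upper bound. (Theorem~\ref{thm:relay})

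\section{Preliminaries}

Throughout, $n,m\ge2$, the matrix $A\in[-1,1]^{n\times m}$ has value $v$, and $\Delta^d$ is the simplex in $\R^d$. A \emph{random game} has independent $\mathrm{Unif}[-1,1]$ entries. Vector inequalities are coordinatewise.

\paragraph{$\blacktriangleright$ The Learner.}
A \emph{kernel} $\theta$ is continuous and strictly convex on $[0,1]$, and $C^2$ on $(0,1]$. It is \emph{non-steep} if $\theta'(0^+)$ is finite. The usual examples are $y\log y$ (Hedge), $y^2/2$ (Euclidean), and $(y^q-y)/(q-1)$ for $q\in(0,1)$ (Tsallis). With $h(y)=\sum_j\theta(y_j)$, define in any dimension
\[
h^*(z)=\max_{y\in\Delta}\{\ip zy-h(y)\},\quad Q=\nabla h^*,\quad
D(z',z)=h^*(z')-h^*(z)-\ip{Q(z)}{z'-z}\ge0 .
\]
In round $t=0,\dots,T-1$ the learner has scores $z_t=-\eta\sum_{t'<t}A^\top x_{t'}$ and plays $y_t=Q(z_t)$. Let $\phi$ be the inverse of $\theta'$, truncated to $[0,1]$. The KKT conditions give a scalar $\lambda$ such that
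\begin{equation}\label{eq:kkt}
Q(z)_j=\phi(\lambda+z_j),\qquad\text{and }\ \theta'(Q(z)_j)=\lambda+z_j\ \text{ whenever }Q(z)_j>0 .
\end{equation}

\paragraph{$\blacktriangleright$ The Optimizer.}
He knows $A,\theta,\eta,T$, chooses $x_t\in\Delta^n$, and earns $\Rd=\sum_{t<T}x_t^\top Ay_t$. The continuous-time reward of $x\in\Delta^n$ is $\Rc(x)=\big(h^*(0)-h^*(-\eta TA^\top x)\big)/\eta$. Since $\max_jz_j-h_{\max}\le h^*(z)\le\max_jz_j-h_{\min}$,
\begin{equation}\label{eq:cont}
T\min_j(A^\top x)_j\ \le\ \Rc(x)\ \le\ T\min_j(A^\top x)_j+(h_{\max}-h_{\min})/\eta .
\end{equation}
Let $\Rd^*$ and $\Rc^*$ be the maxima of the two rewards. The \emph{long-run rates} $\underline\rho(\eta)$ and $\overline\rho(\eta)$ are the lower and upper limits of $\Rd^*/T-v$ as $T\to\infty$.

\paragraph{Genericity.}
A random game and all its subgames almost surely have the following standard properties, because the relevant determinants are nonzero polynomials in the entries.
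\begin{enumerate}
\item[(G1)] No mixed strategy has more pure best responses than actions in its support.
\item[(G2)] The equilibrium $(\xs,y^\star)$ is unique. Its supports $I,J$ have a common size $s\le k$, and $J$ is the set of best responses to $\xs$.
\item[(G3)] The map $\xi\mapsto(A^\top\xi)_J$ is a bijection from $\{\xi\in\R^I:\sum_i\xi_i=0\}$ to $\R^J/\R\one$.
\end{enumerate}

\section{Our Toolbox}\label{sec:tools}

The lemmas of this section are proved in Appendix~\ref{app:tools}.

\subsection{The Average Strategy as a Budget}

The identity below is \cite[Theorem 3.3]{SV26}. We use it to treat $T\hat x$ as a stock of rows that may be spent in any order.

\begin{lemma}[Budget]\label{lem:budget}
A trajectory with average $\bar x$ earns $\Rd=\Rc(\bar x)+\frac1\eta\sum_{t<T}D(z_{t+1},z_t)$. Consequently, if $\hat x\in\Delta^n$ and $\sum_{t<T'}x_t\le T\hat x$, then
$\Rd^*\ge\Rc(\hat x)+\frac1\eta\sum_{t<T'}D(z_{t+1},z_t)$.
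\end{lemma}

\subsection{Curvature, Leaders, and a Restoring Force}

When $\inf\theta''>0$, put $w_j=1/\theta''(y_j)$ on the support of $y$ and $w_j=0$ elsewhere. Let $W=\sum_jw_j$ and $H(y)=\mathrm{diag}(w)-ww^\top/W$. Then
\begin{equation}\label{eq:H}
u^\top H(y)u=\min_{a\in\R}\sum_jw_j(u_j-a)^2=\sum_{j<l}\frac{w_jw_l}W(u_j-u_l)^2,\qquad \tr H(y)=2\sum_{j<l}\frac{w_jw_l}W .
\end{equation}
In this case $Q$ is Lipschitz. Differentiating \eqref{eq:kkt} almost everywhere along a segment, as in \cite[Lemma F.8]{SV26}, gives
\begin{equation}\label{eq:DH}
D(z+u,z)=\int_0^1(1-a)\,u^\top H(Q(z+au))\,u\,da .
\end{equation}
Where $Q(z)$ has full support, $Q$ is $C^1$ with Jacobian $H(Q(z))$.

The next two lemmas hold for every kernel. For $S\subseteq[m]$, let $Q_S$ and $D_S$ refer to the learner restricted to the actions in $S$. We say that $S$ \emph{leads by $G$} at $z$ if $\max_{l\in S}z_l\ge z_j+G$ for all $j\notin S$. Put $\tail(G)=m\,\phi(\theta'(1)-G)$, which tends to $0$ as $G\to\infty$.

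\begin{lemma}[Leaders]\label{lem:lead}
If $S$ leads by $G>0$ at $z$, then $\|Q(z)-Q_S(z)\|_1\le2\tail(G)$. If it leads by $G$ along a segment $[z,z']$ with $\|z'-z\|_\infty\le\eta$, then $|D(z',z)-D_S(z',z)|\le4\eta\tail(G)$. For Hedge we then also have $D(z',z)\ge(1-me^{-G})D_S(z',z)$.
\end{lemma}

Fix $\delta\in(0,1/m)$, and put $\delta_0=1/m-\delta$ and $M=\sup_{[\delta,1-\delta]}\theta''$. The following estimate allows perturbations of any size, and so replaces the step-size condition \eqref{eq:step}.

\begin{lemma}[Restoring force]\label{lem:force}
Suppose that $z$ attains its maximum at every coordinate of a set $J$ with $|J|\ge2$. With $\psi(a)=a^2/(M+|a|/\delta_0)$, every $u\in\R^m$ satisfies
\[
\ip u{Q(z+u)-Q(z)}\ \ge\ \frac1{|J|-1}\sum_{j<l,\ j,l\in J}\psi\Big(\frac{u_j-u_l}2\Big).
\]
\end{lemma}

\section{Main Results}

\subsection{Extraction at Every Horizon: The Shuffle Trap}\label{sec:shuffle}

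\begin{theorem}\label{thm:shuffle}
There are absolute constants $c,C>0$ such that the following holds with $\chi=c\max\{N^{-C/k},n^{-4}m^{-6}\}$. With probability at least $1-\frac{n!\,m!}{(n+m-1)!}-\frac{e^{-k/10}}{nm}$, a random game satisfies
\[
\Rd^*\ \ge\ Tv+\chi\,\frac{\eta T\min\{T,k\}}{M+\eta\sqrt k/\delta_0}
\]
simultaneously for all kernels, all $\delta\in(0,1/m)$, all $\eta>0$ and all $T\ge2$. Under \eqref{eq:step}, this gives
\[
\boxed{\ \Rd^*\ \ge\ Tv+\frac{\chi}{3M}\,\eta T\min\{T,k\}.\ }
\]
\end{theorem}

\begin{remark}
For $N\le e^k$, the factor $\chi$ is at least an absolute constant. The guarantee therefore grows with the size of the game, whereas \eqref{eq:old} decays.
\end{remark}

\paragraph{Our Proof Sketch.}
Represent $\xs$ by a deck of rows, shuffle it, and deal it over one period. Whatever has been overplayed so far is underrepresented in the rest of the deck. The next hand is therefore biased against the direction in which the learner has moved. Lemma~\ref{lem:force} turns this bias into a gain from all pairs of best responses at once. It remains to show that a random game has $\Omega(k)$ best responses to $\xs$, and that the rows used by $\xs$ vary across them. The full proof is in Appendix~\ref{app:shuffle}.

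\subsection{The Price of Curvature}\label{sec:trace}

Define $\Lambda(d)=\sup_{y\in\Delta^d}\tr H(y)$.

\begin{theorem}\label{thm:trace}
There are absolute constants $c,k_0>0$ such that the following holds if $k\ge k_0$ and $N\le e^k$. With probability at least $1-e^{-k/10}$, a random game satisfies, for every kernel with $\inf\theta''>0$,
\[
\liminf_{\eta\to0}\frac{\underline\rho(\eta)}\eta\ \ge\ c\,\Lambda(k),\qquad\text{and}\qquad \overline\rho(\eta)\le\eta\,\Lambda(k)\ \text{ for all }\eta>0 .
\]
\end{theorem}

\begin{remark}
The Euclidean kernel has $M=1$ and $\Lambda(k)=k-1$, so the factor $k$ in Theorem~\ref{thm:shuffle} cannot be increased in order. Hedge has $\Lambda(k)=1-1/k$, and the Tsallis kernel has $1/(4q)\le\Lambda(k)\le1/q$. The theorem is proved in Appendix~\ref{app:trace}.
\end{remark}

\subsection{Full Extraction: The Relay Trap}\label{sec:relay}

To state sharp constants we need a benchmark that involves no game. An \emph{$\eta$-loop} in $\R^d$ is a sequence $u_0,\dots,u_p=u_0$ with $\|u_{t+1}-u_t\|_\infty\le\eta$. It is the score path of losses $\ell_t=(u_t-u_{t+1})/\eta\in[-1,1]^d$ that sum to zero on every action. The learner's worst average loss on such a path is
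\[
\sigma_d(\eta)=\sup_{\eta\text{-loops}}\frac1p\sum_{t<p}\ip{\ell_t}{Q(u_t)}=\sup_{\eta\text{-loops}}\frac1{\eta p}\sum_{t<p}D(u_{t+1},u_t).
\]
Put $\sigma(\eta)=\sup_d\sigma_d(\eta)\in[0,1]$. No game of value zero concedes more than this.

\begin{proposition}[Ceiling]\label{prop:ceiling}
Every $A\in[-1,1]^{n\times m}$ satisfies $\overline\rho(\eta)\le(1+|v|)\sigma(\eta)$. For Hedge, $\Rd^*\le\Rc^*+(1+|v|)\,T\tanh(\eta/2)$ at every horizon.
\end{proposition}

Large random games reach this ceiling.

\begin{theorem}\label{thm:relay}
For all $d\ge2$ and $\varepsilon\in(0,1)$ there are $c,C>0$ such that, if $\log N\le c\sqrt k$, each of the following holds for a random game with probability at least $1-4N^{-3}$.
\begin{enumerate}
\item[\textbf{(A)}] \textbf{Hedge.} For all $\eta>0$ and all $T\ge C\big(1+(\log N)^{3/2}/\eta\big)$,
\[
\boxed{\ (1-\varepsilon)\,T\tanh(\eta/2)\ \le\ \Rd^*-\Rc^*\ \le\ (1+\varepsilon)\,T\tanh(\eta/2).\ }
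\]
\item[\textbf{(B)}] \textbf{Every regularizer.} For all kernels and all $\eta>0$,
\[
(1-\varepsilon)^2\,\sigma_d\big((1-\varepsilon)\eta\big)\ \le\ \underline\rho(\eta)\ \le\ \overline\rho(\eta)\ \le\ (1+\varepsilon)\,\sigma(\eta).
\]
\end{enumerate}
In particular, for fixed $\theta$ and $\eta$, both long-run rates converge in probability to $\sigma(\eta)$ when $k\to\infty$ and $\log N=o(\sqrt k)$.
\end{theorem}

\begin{remark}
The benchmark $\Rc^*\ge Tv$ is the value of a convex program, and it accounts for the $1/\eta$ part of the surplus. Part (A) thus determines the optimal reward up to $\varepsilon\eta T/2$. This includes the tuning $\eta=T^{-1/2}$, once $T$ exceeds a constant multiple of $\log^3N$.
\end{remark}

\begin{observation}[Values of the ceiling]\label{obs:values}
For Hedge, $\sigma(\eta)=\tanh(\eta/2)$. For the Tsallis kernel, $\sigma(\eta)\le\eta/\theta''(1/2)$, and $\sigma_2(\eta)\sim\eta/\theta''(1/2)$ as $\eta\to0$. For every non-steep kernel and every $\eta>0$, $\sigma(\eta)=1$.
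\end{observation}

\paragraph{Our Proof Sketch.}
Call a tuple of $d$ columns a \emph{team}. Conditioning $\xs$ on the rows whose entries on a team lie near a corner of $[-1,1]^d$ produces nearly extreme losses on the team. For suitable teams it barely affects the other columns. The optimizer lifts one team into the lead, runs a loop on it, and lowers it again. One team alone would quickly exhaust the rare rows it needs, so he passes the lead along many teams, which together use the rows in nearly the proportions of $\xs$. Lemma~\ref{lem:budget} then converts the loops into surplus. The main difficulty is that $\xs$ depends on the same entries that define the teams. We handle this with an estimate that is uniform over all sparse strategies of small Euclidean norm. The full proofs are in Appendix~\ref{app:relay}.

\paragraph{Epilogue.}
The decay in \eqref{eq:old} comes from using one row and one pair of columns. A strategy that uses the whole matrix attains the optimal order for small step sizes and the optimal constant for fixed ones. For non-steep kernels, the transition between these two regimes remains open.

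\appendix

\section{Limitations}

We assume full feedback, mixed strategies and a constant step size, as in \cite{SV26}. The absolute constants in Theorems~\ref{thm:shuffle} and~\ref{thm:trace} are not optimized and are very small, so the improvement over \eqref{eq:old} is asymptotic in the size of the game. We do not claim that the condition $\log N\le c\sqrt k$ is necessary. For general kernels, the convergence in Theorem~\ref{thm:relay} is not uniform in $\eta$: the Euclidean kernel has $\sigma(\eta)=1$ but $\overline\rho(\eta)\le\eta k$.

\section{Related Work}

\paragraph{Surplus in zero-sum games.}
The closest work is \cite{SV26}, from which we take the model, the identity in Lemma~\ref{lem:budget} and the differentiation behind \eqref{eq:DH}. For Hedge, \cite{ADD24} prove $\Rd^*-\Rc^*\le\eta T/2$ and exhibit one game in which the gap is at least $T\tanh(\eta)/2$. Theorem~\ref{thm:relay}(A) shows that, for small $\eta$, their upper bound is asymptotically tight for almost all large games.

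The follow-up \cite{SV26b} recovers the scales $1/\eta$ and $\eta T$ with pure actions, by rounding and derandomization. We make no comparison of constants with its appendix on random games; our upper bounds apply to its strategies as well. Its hardness reduction promotes and harvests learner actions one at a time in a designed general-sum game, which resembles the phases of our relay. The paper \cite{SV26c} treats noisy scores and decaying step sizes.

\paragraph{Adversaries for Hedge and random games.}
Looping and rotating loss sequences are known adversaries for Hedge when losses are unconstrained \cite{GPS17,AL18}. Our contribution is to realize such sequences inside a random game. The Hedge part of Proposition~\ref{prop:ceiling} is the classical potential argument of \cite{FS99}. Linear support size in square Gaussian games is due to Jonasson \cite{Jon04}; Step~3 of Appendix~\ref{app:shuffle} includes a rectangular version of that fact. For Gaussian games, \cite{CM26} give much finer estimates of the value than the one we need.

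\section{Details Omitted from Section~\ref{sec:tools} (Toolbox)}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
We have $\eta\,x_t^\top Ay_t=\ip{z_t-z_{t+1}}{Q(z_t)}=h^*(z_t)-h^*(z_{t+1})+D(z_{t+1},z_t)$. Summing gives the identity. The vector $T\hat x-\sum_{t<T'}x_t$ is nonnegative and has total mass $T-T'$. Spread it evenly over the remaining rounds and use $D\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lead}]
By \eqref{eq:kkt}, $\lambda+\max_jz_j\le\theta'(1)$, so $Q(z)$ has mass at most $\tail(G)$ outside $S$. On $S$, the vectors $Q(z)$ and $Q_S(z)$ have the form \eqref{eq:kkt} with two values of $\lambda$. Their differences therefore share a sign, and their absolute values sum to the outside mass. This proves the first claim. The second follows from $D(z+u,z)=\int_0^1\ip u{Q(z+au)-Q(z)}\,da$.

For Hedge, $\tail(G)=me^{-G}$, and $Q_S$ is $Q$ conditioned on $S$. Also $u^\top H(y)u=\mathrm{Var}_y(u)\ge y(S)\,\mathrm{Var}_{y(\cdot|S)}(u)$. Now apply \eqref{eq:DH}.
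\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:force}]
Let $y=Q(z)$ and $y'=Q(z+u)$ have multipliers $\lambda,\lambda'$, and put $a_j=u_j+\lambda'-\lambda$. The left side equals $\sum_ja_j(y'_j-y_j)$. Every term is nonnegative because $\phi$ is nondecreasing.

For $j\in J$ we have $1/m\le y_j\le1/2$. If $y'_j\in[\delta,1-\delta]$, then $|a_j|=|\theta'(y'_j)-\theta'(y_j)|\le M|y'_j-y_j|$. Otherwise $|y'_j-y_j|\ge\delta_0$. In both cases the $j$th term is at least $\psi(a_j)$. Since $\psi$ increases with $|a|$, we have $\psi(a_j)+\psi(a_l)\ge\psi((u_j-u_l)/2)$. Sum this over the pairs in $J$.
\end{proof}

\section{Details Omitted from Section~\ref{sec:shuffle} (The Shuffle Trap)}\label{app:shuffle}

The \emph{spread} of row $i$ on a set of columns is the average of $(A_{il}-A_{ij})^2$ over the pairs $j<l$ in that set. Steps 1 and 2 prove the following deterministic statement.

\begin{proposition}\label{prop:deck}
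Suppose that \textup{(G2)} holds with $s\ge2$, and that the rows with spread at least $\kappa$ on $J$ have $\xs$-mass at least $\mu>0$. Then for all $\eta>0$ and $T\ge2$,
\[
\Rd^*-Tv\ \ge\ \frac{\kappa\mu^2}{384}\cdot\frac{\eta T\min\{T,s\}}{M+2\eta\sqrt s/\delta_0}.
\]
\end{proposition}

\paragraph{Step 1: The deck.}
Let $L=\min\{T,s\}$, and choose a multiple $K$ of $L$ in $[2s/\mu,3s/\mu]$. Form $K$ \emph{cards} in $\Delta^n$ with average $\xs$ as follows. Take $\lfloor K\xs_i\rfloor$ copies of each $e_i$, and let all other cards equal the normalized remainder. At least $K\mu-s\ge K\mu/2$ cards are pure rows of spread at least $\kappa$.

For $j<l$ in $J$, the numbers $b(f)=(A^\top f)_j-(A^\top f)_l$, indexed by the cards $f$, lie in $[-2,2]$ and have mean zero. Let $\nu_{jl}$ be their mean square. The average $\bar\nu$ of the $\nu_{jl}$ is at least $\kappa\mu/2$.

Shuffle the deck uniformly and deal $L$ hands of $K/L$ cards. Let $x_t$ be the average of hand $t$, for $0\le t<L$. Repeat this period $\lfloor T/L\rfloor$ times, and play $\xs$ in any leftover rounds.

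Put $\zeta_t=-\sum_{t'<t}A^\top(x_{t'}-\xs)$. If round $\tau$ has position $t$ in its period, then $z_\tau=z^\circ+\eta\zeta_t$, where $z^\circ=-\eta\tau A^\top\xs$ is deterministic. Given the first $t$ hands, the other $L-t$ are exchangeable, and their vectors $A^\top(x_{t'}-\xs)$ sum to $\zeta_t$. Hence $A^\top(x_t-\xs)$ has conditional mean $\zeta_t/(L-t)$. Using ${\xs}^\top Ay\ge v$ and $\E\zeta_t=0$, we get
\begin{equation}\label{eq:round}
\E[x_t^\top Ay_\tau]-v\ \ge\ \frac1{L-t}\,\E\ip{\zeta_t}{Q(z^\circ+\eta\zeta_t)-Q(z^\circ)} .
\end{equation}

\paragraph{Step 2: Two moments.}
Fix $j<l$ in $J$ and put $X=\zeta_{t,j}-\zeta_{t,l}$. The full deck sums to zero, so $X=\pm(L/K)Y$, where $Y$ is a sum of $K'=\min\{t,L-t\}K/L\le K/2$ values $b(f)$ drawn without replacement. Thus $\E Y^2=K'(K-K')\nu_{jl}/(K-1)\ge K'\nu_{jl}/2$, and
\begin{equation}\label{eq:var}
\E X^2=\frac{t(L-t)}{K-1}\,\nu_{jl}.
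\end{equation}
The mean of a continuous convex function of a sample sum does not decrease when one samples with replacement instead \cite[Theorem 4]{Hoe63}. Since $\nu_{jl}\le4$,
\[
\E Y^4\le4K'\nu_{jl}+3K'(K'-1)\nu_{jl}^2\le12K'^2\nu_{jl}\le16K\,\E Y^2 .
\]
For $Z=\eta X/2$, it follows that
\[
\E|Z|^3\le(\E Z^2\,\E Z^4)^{1/2}\le\frac{2\eta L}{\sqrt K}\,\E Z^2\le2\eta\sqrt s\,\E Z^2 .
\]
Cauchy--Schwarz gives $(\E Z^2)^2\le\E\psi(Z)\cdot\E[Z^2(M+|Z|/\delta_0)]$. Therefore $\E\psi(Z)\ge\E Z^2/M'$, where $M'=M+2\eta\sqrt s/\delta_0$.

The vector $z^\circ$ is maximal on $J$. By Lemma~\ref{lem:force} and \eqref{eq:var}, the right side of \eqref{eq:round} is at least
\[
\frac1{\eta(L-t)}\cdot\frac s2\cdot\frac{\eta^2t(L-t)\bar\nu}{4KM'}\ \ge\ \frac{\kappa\mu^2\eta t}{48M'} .
\]
Now $\sum_{t<L}t\ge L^2/4$ and $\lfloor T/L\rfloor\ge T/(2L)$, and each leftover round pays at least $v$. Some deal does at least as well as the expectation. This proves Proposition~\ref{prop:deck}.

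\paragraph{Step 3: Random games have many spread rows.}

\begin{lemma}\label{lem:spread}
Let $k\ge k_0$, a large absolute constant, and put $\beta=e^{-2}N^{-4/k}$. With probability at least $1-5e^{-k/10}N^{-3}$, we have $s\ge k/232$, and the hypothesis of Proposition~\ref{prop:deck} holds with $\kappa=\beta^{2400}$ and $\mu=\beta/2$.
\end{lemma}

\begin{proof}
Put $r=1+\big\lfloor\log(m/k)/(2\log(2/\beta))\big\rfloor$.

\emph{(i) Every set of fewer than $r$ rows misses $\xs$-mass at least $\beta/2$.}
A sum of $n$ independent uniforms on $[0,1]$ is at most $n\beta$ with probability at most $(n\beta)^n/n!\le(e\beta)^k=e^{-k}N^{-4}$. So, except with probability $e^{-k}N^{-3}$, all column averages are at least $-1+2\beta$. Then $v\ge-1+2\beta$.

Next we show that, for every set $I_0$ of fewer than $r$ rows, some column is at most $-1+\beta$ throughout $I_0$. This is vacuous if $r=1$. If $r>1$, then $n=k$ and $m=N\ge4e^4k$. Each column qualifies with probability at least $(\beta/2)^{r-1}\ge\sqrt{k/m}$. The claim therefore fails with probability at most $2^ke^{-\sqrt{Nk}}\le e^{-k}N^{-3}$, where we used $\sqrt{Nk}\ge14k$ and $k\ge k_0$.

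Playing $\xs$ against such a column gives $-1+2\beta\le v\le-1+\beta+2\xs(I_0^c)$. This proves (i). Taking $I_0=I$ also shows that $s\ge r$.

\emph{(ii) The support is large.}
Suppose first that $\log N\le k/20$, and fix $J_0\subseteq[m]$. If $J=J_0$ and $v\ge0$, then $\xs$ is the optimal strategy of the subgame on $J_0$, and it has nonnegative payoff against each other column. Given the columns in $J_0$, the latter event has probability $2^{|J_0|-m}$ by symmetry. Hence
\[
\Pr(v\ge0,\ s\le m/10)\le\sum_{t\le m/10}\binom mt2^{t-m}\le2^{-0.43m}\le e^{-k/4}.
\]
Applying this also to $-A^\top$ gives $\Pr(s\le k/10)\le2e^{-k/4}\le2e^{-k/10}N^{-3}$.

Suppose now that $\log N>k/20$. Since $A$ and $-A^\top$ have the same $s$, we may assume for this part that $m=N$. Then $\log(2/\beta)\le58(\log N)/k$ and $\log(m/k)\ge\frac12\log N$. By (i), $s\ge r\ge k/232$ except with probability $2e^{-k}N^{-3}$.

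\emph{(iii) On every set of $t\ge k/232$ columns, fewer than $r$ rows have spread below $\kappa$.}
If a row has spread below $\kappa$, then by Markov's inequality one of its $t$ entries is within $\sqrt{2\kappa}$ of at least half of the others. This has probability at most $t2^{t-1}(2\kappa)^{(t-1)/4}\le(4(2\kappa)^{1/8})^t$.

There are at most $(232em/k)^t\le(232e)^t(2/\beta)^{2rt}$ sets of $t$ columns. There are at most $N^r\le\beta^{-kr/4}\le\beta^{-58rt}$ sets of $r$ rows. Since $232e\cdot16\cdot2^{1/8}\le e^{10}\le\beta^{-5}$, the failure probability for a given $t$ is at most $(\beta^{-65}\kappa^{1/8})^{rt}\le\beta^{235t}$. The sum over $t$ is at most $2\beta^k\le e^{-k}N^{-3}$.

By (ii), statement (iii) applies to $J$. Apply (i) to the rows whose spread on $J$ is below $\kappa$.
\end{proof}

\paragraph{Step 4: Proof of Theorem~\ref{thm:shuffle}.}
Take $k_0\ge2402$ and $C=10k_0$. For $k\ge k_0$, combine Proposition~\ref{prop:deck} with Lemma~\ref{lem:spread}. Here $\kappa\mu^2$ is a constant times $N^{-9608/k}$, and this power is at least $\max\{N^{-C/k},n^{-4}m^{-6}\}$.

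For $k<k_0$ we use the two events of \cite{SV26}. A pure saddle point exists with probability $n!\,m!/(n+m-1)!$ \cite{Gol57}, and otherwise $s\ge2$. Put $\gamma=2e^{-k_0}/(n^2m^3)$. Some row has two entries within $\gamma$ of each other with probability at most $n\binom m2\gamma\le e^{-k/10}/(nm)$. Outside these events, Proposition~\ref{prop:deck} applies with $\mu=1$ and $\kappa=\gamma^2$. Since $n^{-4}m^{-6}\ge N^{-C/k}$ and $\min\{T,k\}<k_0$, the first bound follows.

It remains to show that \eqref{eq:step} implies $\eta\sqrt k/\delta_0\le2M$. Strong convexity at the uniform distribution gives $\alpha\|b\|^2\le M\|b\|_2^2$ whenever $\sum_jb_j=0$. For $b=e_1-e_2$ this yields $1\le c_{\|\cdot\|}\sqrt{2M/\alpha}$. Now let $b$ have $\lfloor m/2\rfloor$ entries $+1$, as many entries $-1$, and a zero if $m$ is odd. Then $\|b\|_2^2\le U\|b\|$, so $\sqrt{m-1}\le U\sqrt{M/\alpha}$. Multiplying the two inequalities gives
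\[
\sqrt m/2\le\sqrt{(m-1)/2}\le c_{\|\cdot\|}UM/\alpha\le M\delta_0/\eta .\qquad\square
\]

\section{Details Omitted from Section~\ref{sec:trace} (The Price of Curvature)}\label{app:trace}

\paragraph{Upper bound.}
By (G1), every $x\in\Delta^n$ has at most $k$ best responses. If $m>k$, compactness gives $g>0$ such that the $(k+1)$st smallest entry of $A^\top x$ always exceeds the smallest by at least $g$. So the set $S$ of the $k$ highest scores at time $t$ leads by $\eta(tg-2)$ along $[z_t,z_{t+1}]$. If $m=k$, take $S=[m]$.

By \eqref{eq:H} and \eqref{eq:DH}, $D_S(z_{t+1},z_t)\le\eta^2\Lambda(k)$. Lemma~\ref{lem:lead} then gives $D(z_{t+1},z_t)\le\eta^2\Lambda(k)+o(1)$ as $t\to\infty$, uniformly over trajectories. Lemma~\ref{lem:budget} and \eqref{eq:cont} yield $\overline\rho(\eta)\le\eta\Lambda(k)$.

\paragraph{Lower bound.}
Work on the event of Lemma~\ref{lem:spread}. As $N\le e^k$, both $\kappa$ and $\mu$ are at least absolute constants. Fix a distribution $y$ with support $J$. By (G3), there is $\xi\in\R^I$ with zero sum such that $-\eta(A^\top\xi)_j-\theta'(y_j)$ is constant on $J$. Play $\xs+\xi/T_0$ for $T_0$ rounds, where $T_0$ is large enough that this vector lies in $\Delta^n$. Then run the shuffle with $L=s$.

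Inequality \eqref{eq:round} now holds with $z^\circ=-\eta A^\top(\tau\xs+\xi)$, and $Q_J(z^\circ)=y$. The lead of $J$ tends to infinity with $\tau$, so by Lemma~\ref{lem:lead} we may replace $Q$ by $Q_J$ in the long run. The $\zeta_t$ take finitely many values, which do not depend on $\eta$. Expanding $Q_J$ to first order and using \eqref{eq:H} and \eqref{eq:var}, we get
\[
\liminf_{\eta\to0}\frac{\underline\rho(\eta)}\eta\ \ge\ \frac1s\sum_{t<s}\frac{\E[\zeta_{t,J}^\top H(y)\zeta_{t,J}]}{s-t}\ \ge\ \frac{s-1}{2K}\sum_{j<l}\frac{w_jw_l}W\nu_{jl}.
\]
This holds for every permutation of the coordinates of $y$ on $J$. Averaging over permutations, the left side is at least $\frac{s-1}{4K}\bar\nu\tr H(y)\ge\frac{\kappa\mu^2}{48}\tr H(y)$.

By the minimum formula in \eqref{eq:H}, $\tr H$ is nondecreasing in each $w_j$. Its supremum over distributions of full support on $J$ is therefore $\Lambda(s)$.

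Finally we compare $\Lambda(s)$ with $\Lambda(k)$. Take $y\in\Delta^k$, ordered so that $w_1\ge\dots\ge w_k$. From $\tr H=\sum_jw_j(W-w_j)/W$ we get $W-w_1\le\tr H\le2(W-w_1)$. Merging coordinates $s,\dots,k$ into one gives a point of $\Delta^s$ whose trace is at least $w_2+\dots+w_{s-1}\ge\frac{s-2}{k-1}(W-w_1)$. Hence $\Lambda(s)\ge\frac{s-2}{2(k-1)}\Lambda(k)$. Since $s\ge k/232$, the theorem follows.\hfill$\square$

\section{Details Omitted from Section~\ref{sec:relay} (The Relay Trap)}\label{app:relay}

\subsection{The Ceiling}

\begin{proof}[Proof of Proposition~\ref{prop:ceiling}]
Fix a trajectory with average $\bar x$, and put $a=\min_j(A^\top\bar x)_j\le v$. Let $\bar z_t=\max_jz_{t,j}$ and $G>4\eta$. The clipped path $\tilde z_{t,j}=\max\{z_{t,j},\bar z_t-G\}$ starts at $0$, has steps of sup norm at most $\eta$, and satisfies $\|\tilde z_T\|_\infty\le\eta T|a|+G$. So it closes into an $\eta$-loop after at most $T|a|+G/\eta+1$ further steps.

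On $S=\{j:z_{t,j}\ge\bar z_t-G+2\eta\}$, the two paths agree at times $t$ and $t+1$. This set leads by $G-4\eta$ along both segments. By Lemma~\ref{lem:lead} and $D\ge0$,
\[
\frac1\eta\sum_{t<T}D(z_{t+1},z_t)\le\sigma(\eta)\big(T+T|a|+G/\eta+1\big)+8T\tail(G-4\eta).
\]
Add $\Rc(\bar x)\le Ta+(h_{\max}-h_{\min})/\eta$. The function $a\mapsto a+\sigma(\eta)|a|$ is nondecreasing, so we may replace $a$ by $v$. Let $T\to\infty$ and then $G\to\infty$.

For Hedge, let $\ell_t=A^\top x_t$ and $c_t=(h^*(z_t)-h^*(z_{t+1}))/\eta$. Convexity of the exponential gives
\[
1-\eta c_t\le e^{-\eta c_t}=\sum_jy_{t,j}e^{-\eta\ell_{t,j}}\le\cosh\eta-\ip{\ell_t}{y_t}\sinh\eta ,
\]
and hence
\begin{equation}\label{eq:hedge}
\ip{\ell_t}{y_t}\le\tanh(\eta/2)+\frac\eta{\sinh\eta}\,c_t .
\end{equation}
Summing, $\Rd^*\le T\tanh(\eta/2)+\frac\eta{\sinh\eta}\Rc^*$. Now use $\Rc^*\ge-T|v|$ and $0\le1-\eta/\sinh\eta\le\tanh(\eta/2)$. The last inequality is equivalent to $1-\eta\le e^{-\eta}$.
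\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:values}]
The loop that alternates between $\pm(\eta/2,-\eta/2)$ costs the learner $2y-1$ per round, where $\theta'(y)-\theta'(1-y)=\eta$. For Hedge this equals $\tanh(\eta/2)$. Summing \eqref{eq:hedge} around any loop gives the matching upper bound.

For the Tsallis kernel, $2y-1\sim\eta/\theta''(1/2)$. For the upper bound, the convex form $u^\top Hu$ is maximized over $\|u\|_\infty\le\eta$ at a vertex. There it equals $4\eta^2W_+W_-/(W_++W_-)$, where $W_\pm$ is the sum of the $w_j$ over $u_j=\pm\eta$. Let $a$ be the probability of the positive coordinates. Since $1/\theta''$ is superadditive and $\theta''$ is convex, the form is at most $4\eta^2/(\theta''(a)+\theta''(1-a))\le2\eta^2/\theta''(1/2)$. Apply \eqref{eq:DH}.

For a non-steep kernel, choose an integer $b$ with $\theta'(1/b)-\theta'(0^+)\le\eta$. Alternate between $(\eta\one,0)$ and $(0,\eta\one)$ in $\R^{2b}$. By \eqref{eq:kkt} the learner puts all her mass on the leading half, which then suffers loss $1$.
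\end{proof}

\subsection{Proof of Theorem~\ref{thm:relay}}

Put $\ep=2^{-d}\varepsilon/100$. For $\omega\in\{\pm1\}^d$, define the corner
\[
C_\omega=\{a\in[-1,1]^d:\ \omega_ja_j\ge1-\ep\text{ for all }j\}.
\]
A \emph{relay of length $r$} for $\hat x\in\Delta^n$ consists of disjoint teams $S_1,\dots,S_r$ and strategies $x^{\tau,\omega}\in\Delta^n$ such that, for all $\tau\in[r]$ and all $\omega$:
\begin{enumerate}
\item[(R1)] $(A^\top x^{\tau,\omega})_{S_\tau}\in C_\omega$;
\item[(R2)] $(A^\top x^{\tau,\omega})_j\ge-\ep/r$ for all $j\notin S_\tau$, and $(A^\top x^{\tau,\omega})_j\le\ep/r$ if $j$ is in another team;
\item[(R3)] $\sum_{\tau'}x^{\tau',\omega}\le(1+\ep)\,r\hat x$.
\end{enumerate}
Steps 1--3 construct relays, and Steps 4--5 use them.

\paragraph{Step 1: Nearly optimal strategies have small norm.}

\begin{lemma}\label{lem:flat}
With probability at least $1-3N^{-3}$, we have $|v|\le3\sqrt{(\log N)/k}$, and every $x\in\Delta^n$ satisfies
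$\|x\|_2\le6\max_j(A^\top x)_j^-+30\sqrt{(\log N)/k}$. Here $a^-=\max\{-a,0\}$.
\end{lemma}

\begin{proof}
The value lies between the smallest column average and the largest row average. Hoeffding's inequality gives the first claim except with probability $2N^{-3}$.

Let $X=(A^\top x)_1$. It is symmetric, with $\E X^2=\|x\|_2^2/3$ and $\E X^4\le3(\E X^2)^2$. By H\"older's inequality,
\[
\E X^-=\tfrac12\E|X|\ge\tfrac12(\E X^2)^{3/2}(\E X^4)^{-1/2}\ge\|x\|_2/6 .
\]
Let $Z=\sup_x\{\E(A^\top x)_1^--\frac1m\sum_j(A^\top x)_j^-\}$, and let $\iota_j$ be independent uniform signs. Symmetrization and the contraction principle for the $1$-Lipschitz map $a\mapsto a^-$ (see \cite{BLM13}) give
\[
\E Z\le2\,\E\max_i\frac1m\sum_j\iota_jA_{ij}\le2\sqrt{2(\log n)/m}.
\]
Changing one column changes $Z$ by at most $1/m$, so $\Pr(Z>\E Z+t)\le e^{-2mt^2}$ by the bounded differences inequality. Thus $Z\le5\sqrt{(\log N)/k}$ except with probability $N^{-3}$.
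\end{proof}

\paragraph{Step 2: Each such strategy sees some block of columns as uniform.}

\begin{lemma}\label{lem:block}
Fix $d'\ge1$, $\gamma\in(0,1)$, and a finite family $\mathcal F$ of bounded measurable functions on $[-1,1]^{d'}$. There is $c_1>0$ such that the following holds with probability at least $1-N^{-k}$ whenever $k\ge1/c_1$. For every $x\in\Delta^n$ with at most $k+1$ nonzero entries and $\|x\|_2^2\le c_1/\log N$, there is a tuple $S$ of $d'$ distinct columns such that
\[
\Big|\sum_ix_i\big(F(A_{iS})-\E F\big)b_i\Big|\le\gamma
\]
whenever $F\in\mathcal F$ and $b$ is $\one$ or a column of $A$ outside $S$. Here $\E F$ is the uniform average of $F$.
\end{lemma}

\begin{proof}
After rescaling $\mathcal F$ and $\gamma$, assume $|F-\E F|\le1$. Round the entries of $x$ down to multiples of $\gamma/(4k)$. The result $\tilde x$ has $\|x-\tilde x\|_1\le\gamma/2$ and $\|\tilde x\|_2\le\|x\|_2$. For $k\ge5/\gamma$, there are at most $(n(4k/\gamma+1))^{k+1}\le N^{6k}$ such vectors.

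Fix $B=\lfloor m/d'\rfloor$ disjoint blocks of $d'$ columns. If every block fails for $x$, then each has a witness $(F,b)$ for which the sum with weights $\tilde x$ exceeds $\gamma/2$ in absolute value. Join each block to the block containing its witness column, if there is one. Every subgraph of this graph has at most as many edges as vertices, so the graph is $3$-colorable. Hence there are $B'=\lceil B/3\rceil\ge k/(6d')$ blocks whose witness columns all lie outside their union.

Fix $\tilde x$, these $B'$ blocks and their witnesses, and condition on all other columns. The $B'$ sums are then independent, and each has independent centered terms. By Hoeffding's inequality, each exceeds $\gamma/2$ in absolute value with probability at most $2N^{-\gamma^2/(8c_1)}$. The total failure probability is at most
\[
N^{6k}\big(2|\mathcal F|\,m^2N^{-\gamma^2/(8c_1)}\big)^{B'},
\]
which is at most $N^{-k}$ for small $c_1$.
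\end{proof}

\paragraph{Step 3: Relays exist.}

\begin{lemma}\label{lem:exist}
There is $r=r(d,\varepsilon)$ such that the following holds for all sufficiently small $c>0$, depending only on $d$ and $\varepsilon$. If $\log N\le c\sqrt k$, then with probability at least $1-4N^{-3}$ we have $|v|\le3c/\sqrt{\log N}$, and a relay of length $r$ exists for every $\hat x$ that has at most $k+1$ nonzero entries and satisfies $\min_j(A^\top\hat x)_j\ge-4c/\sqrt{\log N}$.
\end{lemma}

\begin{proof}
Let $K=(2/\ep)^d$ and $f_\omega=K\cdot\mathbb I_{C_\omega}$, so that $\E f_\omega=1$. For $a=(a^1,\dots,a^r)\in[-1,1]^{rd}$, put
\[
g_{\tau,\omega}(a)=f_\omega(a^\tau)\cdot\mathbb I\Big\{\sum_{\tau'}f_\omega(a^{\tau'})\le(1+\ep/2)\,r\Big\}.
\]
Then $\sum_\tau g_{\tau,\omega}\le(1+\ep/2)r$ pointwise. By Hoeffding's inequality, $\E|g_{\tau,\omega}(a)-f_\omega(a^\tau)|\le K\exp(-r\ep^2/(2K^2))$. Choose $r$ so large that this is at most $\gamma:=\ep/(8r)$. It follows that $1-\gamma\le\E g_{\tau,\omega}\le1$, and that $|\E[g_{\tau,\omega}a_j]|\le\gamma$ for each coordinate $j$ outside $a^\tau$.

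Apply Lemma~\ref{lem:block} with $d'=rd$ to the family of all functions $g_{\tau,\omega}$ and $g_{\tau,\omega}a_j$. The hypothesis on $N$ forces $k$ to be large and gives $\sqrt{(\log N)/k}\le c/\sqrt{\log N}$. Lemma~\ref{lem:flat} yields the bound on $v$ and $\|\hat x\|_2\le54c/\sqrt{\log N}$. For small $c$ we therefore obtain a block $S$ for $\hat x$, and also $A^\top\hat x\ge-\gamma\one$. Split $S$ into $r$ teams in order.

Put $p_i=\hat x_i\,g_{\tau,\omega}(A_{iS})$ and $x^{\tau,\omega}=p/\|p\|_1$. Taking $b=\one$ in Lemma~\ref{lem:block} gives $\|p\|_1\ge1-2\gamma$, and $|(A^\top p)_j|\le2\gamma$ for $j\in S\setminus S_\tau$. For $j\notin S$, taking $b$ to be column $j$ gives
\[
(A^\top p)_j\ge(\E g_{\tau,\omega})(A^\top\hat x)_j-\gamma\ge-2\gamma .
\]
This proves (R2). Property (R1) holds because $C_\omega$ is convex and contains $A_{iS_\tau}$ whenever $p_i>0$. Property (R3) follows from the pointwise bound and $(1+\ep/2)/(1-2\gamma)\le1+\ep$.
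\end{proof}

\paragraph{Step 4: Running a loop on a relay.}
Define
\[
\Gamma=(1+\ep)(1+23\cdot2^d\ep),\qquad P=\lfloor T/(\Gamma r)\rfloor,\qquad G=\ep\eta P .
\]

\begin{lemma}\label{lem:run}
Let $\hat x$ have a relay of length $r$. Let $u_0,\dots,u_p$ be a $(1-\ep)\eta$-loop in $[-G,G]^d$ with $1\le p\le\ep P$. Then there is a partial trajectory with $\sum_tx_t\le T\hat x$ and the following property. At least $(1-30\cdot2^d\ep)T$ of its rounds belong to complete traversals of the loop $(u_t+3G\one)_t$ by the scores of a team that leads by $G$ throughout.
\end{lemma}

\begin{proof}
\emph{Exact control.} Fix $\tau$ and let $b^\omega=(A^\top x^{\tau,\omega})_{S_\tau}$. By (R1), $\max_\omega\ip a{b^\omega}\ge(1-\ep)\|a\|_1$ for all $a\in\R^d$. So the convex hull of the $b^\omega$ contains the cube $(1-\ep)[-1,1]^d$.

Given $\ell\in[-1,1]^d$, let $\pi_\omega(\ell)=\prod_j(1+\omega_j\ell_j)/2$. These weights sum to $1$ and satisfy $\sum_\omega\pi_\omega\omega=\ell$, so $\bar b=\sum_\omega\pi_\omega b^\omega$ has $\|\bar b-\ell\|_\infty\le\ep$. The point $b'=(1-\ep)(\ell-\bar b)/\ep$ lies in the cube above, and $(1-\ep)\ell=(1-\ep)\bar b+\ep b'$. Thus some mixture of the $x^{\tau,\omega}$ gives team $\tau$ exactly the loss $(1-\ep)\ell$, with weight at most $\pi_\omega(\ell)+\ep$ on $x^{\tau,\omega}$. This bound on the weights does not depend on $\tau$.

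\emph{Schedule.} Play $r$ phases of $P$ rounds. Phase $\tau$ uses only mixtures of the $x^{\tau,\omega}$. With $P_0=\lceil10\ep P\rceil\le11\ep P$, it has three parts:
\begin{enumerate}
\item Move the scores of $S_\tau$ in a straight line to $u_0+3G\one$, in $P_0$ rounds.
\item Follow the loop $(u_t+3G\one)_t$ cyclically for $P-2P_0$ rounds.
\item Move the scores of $S_\tau$ in a straight line to $0$, in $P_0$ rounds.
\end{enumerate}
By (R2), each team starts its phase in $[-G,G]^d$. Parts 1 and 3 therefore cover distance at most $5G$, in steps of size at most $\eta/2$, and are feasible. Again by (R2), a column outside the current team gains at most $\eta\ep/r$ per round, and finished teams restart from $0$. All scores outside the current team are thus at most $G$. In part 2 its own scores are at least $2G$, so it leads by $G$.

\emph{Budget.} Fix a position within a phase and sum the strategies played there over the $r$ phases. By (R3), a position in part 2 uses at most $(1+2^d\ep)(1+\ep)r\hat x$. Each of the at most $22\ep P$ other positions uses at most $2^d(1+\ep)r\hat x$. The total is at most $\Gamma rP\hat x\le T\hat x$.

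\emph{Count.} Complete traversals occupy at least $r(P-2P_0-p)\ge(1-23\ep)rP$ rounds. Since $\ep P\ge1$, we have $rP\ge T/((1+\ep)\Gamma)$. The count is therefore at least $(1-25\ep-23\cdot2^d\ep)T\ge(1-30\cdot2^d\ep)T$.
\end{proof}

\paragraph{Step 5: Collecting the surplus.}
Work on the event of Lemma~\ref{lem:exist}, with $c$ so small that $|v|\le\varepsilon$. Proposition~\ref{prop:ceiling} gives both upper bounds.

\emph{Part (B).} The strategy $\xs$ has a relay, and $\Rc(\xs)\ge Tv$. Fix a $(1-\varepsilon)\eta$-loop in $\R^d$. As $T\to\infty$, the hypotheses of Lemma~\ref{lem:run} eventually hold and $G\to\infty$. Adding a multiple of $\one$ to its arguments does not change $D$. Lemmas~\ref{lem:budget} and~\ref{lem:lead} give
\[
\underline\rho(\eta)\ \ge\ (1-\varepsilon)\,\frac1{\eta p}\sum_{t<p}D(u_{t+1},u_t).
\]
The supremum of the right side over such loops is $(1-\varepsilon)^2\sigma_d((1-\varepsilon)\eta)$.

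For the convergence statement, fix an $\eta$-loop, in some dimension $d$, that nearly attains $\sigma(\eta)$. Multiplying it by $1-\varepsilon$ gives a $(1-\varepsilon)\eta$-loop. By continuity of $D$, its Bregman sum tends to that of the original loop as $\varepsilon\to0$.

\emph{Part (A).} Take $d=2$ and let $\hat x$ maximize $\Rc$. This reward depends only on $A^\top\hat x\in\R^m$, so by Carath\'eodory's theorem we may assume that $\hat x$ has at most $k+1$ nonzero entries. By \eqref{eq:cont} and $\Rc^*\ge Tv$, for large $C$ we have
\[
\min_j(A^\top\hat x)_j\ge v-\frac{\log m}{\eta T}\ge-\frac{4c}{\sqrt{\log N}} .
\]
So $\hat x$ has a relay.

Let $\eta'=(1-\ep)\eta$, and use the loop that alternates between $\pm(\eta'/2,-\eta'/2)$. Its two Bregman terms sum to $2\eta'\tanh(\eta'/2)$. For large $C$, the bound on $T$ ensures $\ep P\ge2$ and $G\ge\max\{\eta,\log(m/\ep)\}$. Lemma~\ref{lem:run}, Lemma~\ref{lem:budget} and the Hedge case of Lemma~\ref{lem:lead} now give
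\[
\Rd^*-\Rc^*\ \ge\ (1-120\ep)\,T\,(1-\ep)\,\frac{\eta'}\eta\tanh(\eta'/2)\ \ge\ (1-123\ep)\,T\tanh(\eta/2),
\]
where the last step uses the concavity of $\tanh$ on $[0,\infty)$. Since $\ep=\varepsilon/400$, the proof is complete.\hfill$\square$

\end{document}
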